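# How Fast Can the Meta Model Learn? A Sharp Threshold for Dynamic Barrier Label Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The EBOMLC method of Nguyen and Ta trains a main model and a label-correcting meta model with a dynamic barrier damped by a factor $\xi\in(0,1)$. Its analysis requires meta learning rates with a bounded sum and leaves the effect of larger rates open. We determine how far this requirement can be relaxed for smooth bounded losses. With exact gradients and the usual diminishing steps, the main gradient tends to zero if the ratio of meta to main learning rate stays uniformly below

$$r^*=\frac{4}{(1-\sqrt{1-\xi})^2}.$$

At or above $r^*$, one planar example keeps this gradient constant under every sufficiently small schedule. For each constant ratio above $r^*$, convergence also fails on a strongly convex quadratic upper loss and on a cross-entropy label correction problem. Below $r^*$, we find the exact worst-case error floor caused by minibatches. Finally, we show that the undamped method BOME can fail for every ratio other than one, even with a strongly convex lower problem solved exactly.

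## I. Introduction

Meta label correction uses a small clean dataset to train a meta model that relabels a large noisy dataset [1]. This is a bilevel problem, and its hypergradients are expensive. Nguyen and Ta [2] avoid them with EBOMLC, a variant of the dynamic barrier method BOME [3]. EBOMLC takes one inner step, lets the upper loss depend on both models, and uses a damped, alignment-aware barrier.

The convergence theorems in [2] treat the meta update as an error term. They therefore need the meta learning rates to have a bounded sum, which limits the total distance the meta model can travel. The conclusion of [2] proposes studying how a large meta learning rate affects the main model.

In this work, we answer that question under the smoothness and boundedness assumptions of [2]. The deciding quantity is the ratio $r$ of the two learning rates. Theorem 1 shows that, with exact gradients and a constant ratio, the convergence guarantee holds if and only if $r<r^*$. For the recommended value $\xi=1/2$, the threshold is about $46.6$. Theorem 2 shows that above the threshold the iterates can stay bounded and oscillate forever, for convex-in-$w$ losses and for the actual cross-entropy losses of EBOMLC.

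The same constant governs minibatch training. For $r<r^*$, Theorem 3 gives the exact worst-case floor of the main gradient. Theorem 4 then treats the standard barrier, which can also fail when the meta model is too slow. Without damping, it can fail at every ratio $r\ne1$. This rules out extending the guarantee of BOME to the separate step sizes that [3] allows in practice.

## II. Related Works

Dynamic barrier gradient descent is due to Gong, Liu and Liu [4]. Discrete-time guarantees were proved for bilevel problems under a Polyak–Łojasiewicz condition [3] and for nonconvex simple bilevel problems [5]. Ahmadi et al. [6] note that the minibatch multiplier is biased. They and Cortild et al. [7] obtain convergence with regularized multipliers and large batches. All of these analyses use one outer step size for all variables. The closest result with two learning rates is [2].

It is classical that projecting in one metric and stepping in another can destroy descent [8]. Varam and Alhajri [9, Appendix G] discuss this issue for gradient manipulation followed by Adam. Lower bounds on step-size ratios, including limit cycles, are known for gradient descent ascent [10], and error floors are known for gradient clipping [11]. To our knowledge, the exact thresholds and the exact floor below are new.

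Our one-step estimates use Buzano's inequality [12], a case of Kantorovich's inequality, and Scarf's mean–variance bound [13]. The choice of Hessian in Theorem 2 follows the theory of $H$-stability [14]. One ascent step does not rule out convergence, so the main work is to construct losses on which the failure lasts forever.

## III. Background

### A. Meta Label Correction

Let $f_w$ be the main model, $g_\alpha$ the meta model, and $z=(w,\alpha)$. Given a clean set $D$, a noisy set $D'$ and $\rho\in(0,1)$, the upper and lower losses of [2] are

$$
\begin{aligned}
F(z)&=\frac1{|D|}\sum_{(x,y)\in D}\mathrm{CE}\big(\rho f_w(x)+(1-\rho)g_\alpha(x,y),\,y\big),\\
G(z)&=\frac1{|D'|}\sum_{(x,y)\in D'}\mathrm{CE}\big(f_w(x),\,g_\alpha(x,y)\big).
\end{aligned}\tag{1}
$$

Here CE is the cross-entropy, and the frozen feature extractor is absorbed into $g_\alpha$. As in the analysis of [2], $F$ and $G$ are general smooth functions unless we refer to (1).

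### B. The Dynamic Barrier Update

Let $\eta_t>0$ be the main learning rate and $r_t\eta_t\ge0$ the meta learning rate. Put $R_t=\operatorname{diag}(I,r_tI)$, and write $R$ when $r_t\equiv r$. Fix $\delta>0$ and, unless stated otherwise, $\xi\in(0,1)$. At $z_t=(w,\alpha)$, EBOMLC computes

$$g=\nabla F(z_t),\qquad q=\nabla G(w,\alpha)-\nabla G\big(w-\eta_t\nabla_wG(w,\alpha),\,\alpha\big).$$

The vector $q$ is $\nabla\mathcal Q$ as written in the appendix of [2]. The update is

$$z_{t+1}=z_t-\eta_tR_t(g+\xi\beta q),\qquad \beta=\Big[\delta-\frac{\langle g_w,q_w\rangle}{\|q\|^2}\Big]_+.\tag{2}$$

Subscripts on vectors denote blocks, and $\beta q=0$ when $q=0$. The *standard barrier* has $\langle g,q\rangle$ in place of $\langle g_w,q_w\rangle$.

Let $u=q/\|q\|$, with $u=0$ when $q=0$. Since $[\cdot]_+$ is nondecreasing and 1-Lipschitz,

$$\beta q=\big([-\langle g_w,u_w\rangle]_++e\big)u,\qquad 0\le e\le\delta\|q\|.\tag{3}$$

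For the standard barrier, (3) holds with $\langle g,u\rangle$.

## IV. Motivation

A small learning rate makes $q$ and $e$ small. The first term of (3), however, depends only on the direction of $q$. A conflict in the main parameters therefore produces a correction of constant size in the meta parameters.

To see its effect, let $w$ and $\alpha$ be scalars. For $k\in[0,1)$, define

$$b=\tfrac12\sqrt k\,(1-k),\qquad v=-(1,b),\qquad c=(1+k)^{-1/2},\qquad \bar u=c\,(1,\sqrt k).$$

Since $(1-k^2)c^2=1-k$,

$$v+(1-k^2)\,c\,\bar u=(-k,b).\tag{4}$$

Take $k=\sqrt{1-\xi}$, $g=v$ and $u=\bar u$. Apart from $e$, the left side of (4) is the direction $g+\xi\beta q$. The barrier has shrunk the main gradient by the factor $k$ and has exactly reversed the meta gradient. To first order, $F$ changes by

$$\eta_t(r_tb^2-k)=\eta_tk\,(r_t/r^*-1).$$

At $r_t=r^*$, the meta step cancels all the progress of the main step. We show that no other configuration does so at a smaller ratio, and that this one can persist.

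## V. Theoretical Analysis

We use the first two assumptions of [2], and its third assumption without the conditions on the meta learning rate.

**Assumption 1.** $\nabla F$ and $\nabla G$ are $L$-Lipschitz.

**Assumption 2.** $|F|$, $|G|$, $\|\nabla F\|$ and $\|\nabla G\|$ are at most $M$.

**Assumption 3.** $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

Define

$$\Lambda(r)=\begin{cases}1,&0\le r\le4,\\[2pt] \dfrac{r}{4(\sqrt r-1)},&r\ge4,\end{cases}\qquad\qquad \theta=\xi\Lambda(r).$$

The function $\Lambda$ is nondecreasing, and $\theta<1$ exactly when $r<r^*$. All proofs are in the Appendix.

### A. The Threshold

**Theorem 1.** *Consider (2) with exact gradients.*

*(a) Suppose Assumptions 1–2 hold and $r_t\le r<r^*$ for all $t$. There is $C=C(L,M,\delta,r)$ such that, for every $T$,*

$$\sum_{t<T}\eta_t\Big(\|\nabla_wF(z_t)\|^2+r_t\|\nabla_\alpha F(z_t)\|^2\Big)\le\frac{2M+C\sum_{t<T}\eta_t^2}{1-\theta}.$$

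*Under Assumption 3, $\nabla_wF(z_t)\to0$. If also $\inf_tr_t>0$, then $\nabla F(z_t)\to0$.*

*(b) There are smooth $F,G$ on $\mathbb R^2$ satisfying Assumptions 1–2, a constant $\bar\eta>0$, and a nonempty open set of initial points on which every schedule with $r_t\ge r^*$ and $r_t\eta_t\le\bar\eta$ gives*

$$|\nabla_wF(z_t)|=1\quad\text{for all }t.$$

With $\eta_t=T^{-1/2}$ and a constant ratio in $(0,r^*)$, part (a) extends the $O(T^{-1/2})$ bound of [2] to the full squared gradient. The meta learning rate is then of order $T^{-1/2}$, compared with $T^{-1}$ in [2]. Part (b) shows that shrinking both learning rates together cannot compensate for a ratio of $r^*$ or more.

### B. Convex and Cross-Entropy Examples

In Theorem 1(b), the iterates drift to infinity. The next examples have the same threshold, bounded iterates and much more structure.

**Theorem 2.** *Fix a constant ratio $r>r^*$ and use exact gradients. There are instances with $w\in\mathbb R$ and $\alpha\in\mathbb R^2$ of each of the following kinds:*

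*(a) $F$ is a positive definite quadratic form, and $G=\frac\mu2(w-\varphi(\alpha))^2$ with $\mu>0$, $\varphi$ smooth and $\varphi(0)=0$;*

*(b) $F$ and $G$ are the losses (1), for any prescribed $\rho\in(0,1)$, with two classes, six clean samples, one noisy sample, a logistic main model and a smooth meta model.*

*Each instance has constants $c_0,\bar\eta>0$ and a nonempty open set of initial points with the following property. If $\eta_t\le\bar\eta$ and $\sum_t\eta_t=\infty$, then the iterates are bounded, do not converge, and satisfy*

$$\liminf_{T\to\infty}\frac{\sum_{t<T}\eta_t|\nabla_wF(z_t)|}{\sum_{t<T}\eta_t}\ge c_0.\tag{5}$$

*In case (a), this also holds with any larger number of inner steps or with an exact inner solution.*

In case (a), the origin minimizes both losses and is the unique bilevel solution. Since the iterates are bounded, both instances can be made to satisfy Assumptions 1–2 by a cutoff outside a large ball.

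### C. The Exact Minibatch Floor

The theorems of [2] use exact gradients, while its algorithm samples a clean batch and a noisy batch. We model this as follows.

**Assumption 4.** At step $t$, the vectors $g$ and $q$ are computed from random losses $F_t$ and $G_t$. These are independent of each other and of the past, and they satisfy Assumptions 1–2. For all $z$, we have $\mathbb EF_t(z)=F(z)$ and $\mathbb E\|\nabla_wF_t(z)-\nabla_wF(z)\|^2\le\sigma^2$.

**Theorem 3.** *Fix a constant ratio $r<r^*$, a noise level $\sigma>0$, and a schedule satisfying Assumption 3. Put*

$$a_*=\frac{\sigma\theta}{2\sqrt{1-\theta}}.$$

*(a) Under Assumption 4, $\liminf_t\|\nabla_wF(z_t)\|\le a_*$ almost surely.*

*(b) For every $\varepsilon>0$, there are an instance on $\mathbb R^2$ satisfying Assumption 4 for some $L,M$, and an initial point, such that with probability at least $1-\varepsilon$ we have $|\nabla_wF(z_t)|=a_*$ for all $t$.*

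For $r\le4$, the instance in (b) does not involve $\alpha$, so it also applies to the summable meta learning rates of [2]. The asymptotic guarantee of [2] therefore does not extend to minibatches. For $\xi=1/2$ and $r\le4$, the floor is $\sigma/\sqrt8$. It grows without bound as $r\uparrow r^*$.

### D. The Standard Barrier

Let $Q(w,\alpha)=G(w,\alpha)-\min_{w'}G(w',\alpha)$. BOME uses the standard barrier with $\xi=1$ and with $q$ an approximation of $\nabla Q$.

**Theorem 4.** *Consider the standard barrier with exact gradients of $F$ and a constant ratio $r>0$.*

*(a) Let $\xi\in(0,1)$ and let $q$ be as in Section III. If $\xi(1+\sqrt r)^2<4\sqrt r$, then $\nabla F(z_t)\to0$ under Assumptions 1–3. Otherwise, for every schedule satisfying Assumption 3, some instance satisfying Assumptions 1–2 has a trajectory with $|\nabla_wF(z_t)|=1$ for all $t$.*

*(b) Let $\xi=1$ and $r\ne1$. There are smooth $F,G$ on $\mathbb R^2$, periodic in $\alpha$, with $F$ bounded and $G$ strongly convex in $w$, together with constants $c_0,\varepsilon_0,\bar\eta>0$ and a nonempty open set of initial points, for which the following holds. If $\eta_t\le\bar\eta$ and $\|q-\nabla Q(z_t)\|\le\varepsilon_0\|\nabla Q(z_t)\|$ at every step, then $w_t$ is bounded and*

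$$Q(z_t)\ge c_0,\qquad \min_{\lambda\in\mathbb R}\|\nabla F(z_t)+\lambda\nabla Q(z_t)\|\ge c_0\qquad\text{for all }t.$$

Theorems 1 and 4(a) give a provable advantage of the alignment-aware barrier. For $\xi=1/2$, its range of safe ratios is about $(0,46.6)$, against $(0.029,34.0)$ for the standard barrier.

In part (b), both terms of the stationarity measure of [3] stay bounded away from zero. The result covers exact inner solutions and all sufficiently accurate inner loops. The bounds in Assumptions 1–2 hold for this instance on every strip where $w$ is bounded.

### E. Limitations

Our results are worst-case statements about plain gradient steps. They do not cover the momentum and Adam updates used in the experiments of [2], and they say nothing about test accuracy. The instance in Theorem 2(b) is synthetic, and its meta model ignores the observed label. Theorem 2 does not cover the boundary case $r=r^*$.

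## VI. Conclusion

For smooth bounded losses and a constant ratio, the convergence guarantee of EBOMLC extends exactly to the ratios below $4/(1-\sqrt{1-\xi})^2$. The effective damping $\theta$ that determines this threshold also determines the minibatch floor. A natural next question is whether momentum or adaptive preconditioning admits a similar exact condition.

## Appendix

### A. Lemmas

**Lemma 1.** *In dimension at least two,*

$$\max_{\|x\|=1}\langle x,p\rangle\langle x,p'\rangle=\tfrac12\big(\langle p,p'\rangle+\|p\|\|p'\|\big).\tag{6}$$

*Consequently, if $a,a',c,s,r\ge0$ and $c^2+s^2=1$, then*

$$ca\,(ca+rsa')\le\Lambda(r)\,(a^2+ra'^2).\tag{7}$$

*Proof.* The right side of (6) is the largest eigenvalue of $\frac12(pp'^\top+p'p^\top)$. This is the real form of Buzano's inequality.

Apply (6) with $x$ proportional to $(a,\sqrt r\,a')$, $p=(c,0)$ and $p'=(c,\sqrt r\,s)$. It remains to show that $\frac12\big(c^2+c\sqrt{c^2+rs^2}\big)\le\Lambda(r)$. For $r\ge4$, put $h=\sqrt r-1$. The AM–GM inequality gives

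$$c\sqrt{c^2+rs^2}\le\frac12\Big(hc^2+\frac{r-(r-1)c^2}{h}\Big)=\frac r{2h}-c^2,$$

as required. The case $r<4$ follows from the case $r=4$ by monotonicity. ∎

**Lemma 2.** *Suppose Assumption 4 holds and $r_t\le r$. Put*

$$a=\|\nabla_wF(z_t)\|,\quad a'=\|\nabla_\alpha F(z_t)\|,\quad N^2=a^2+r_ta'^2,\quad \psi=\tfrac12\big(a+\sqrt{a^2+\sigma^2}\big).$$

*If $a>0$, then with $C=C(L,M,\delta,r)$,*

$$\mathbb E\big[F(z_{t+1})\mid z_0,\dots,z_t\big]\le F(z_t)-\eta_t(1-\theta\psi/a)N^2+C\eta_t^2.$$

*For exact gradients, the bound holds for all $a\ge0$ with $\psi/a$ replaced by $1$.*

*Proof.* Assumptions 1–2 give $\|q\|\le\min\{2M,LM\eta_t\}$. By (3), the update direction is bounded and $e=O(\eta_t)$.

Condition also on $G_t$, which fixes $u$. Let $c=\|u_w\|$, $s=\|u_\alpha\|$ and $Z=-\langle\nabla_wF_t(z_t),u_w\rangle$. Then

$$\mathbb E[Z]_+=\tfrac12(\mathbb EZ+\mathbb E|Z|)\le\tfrac12\big(ca+c\sqrt{a^2+\sigma^2}\big)=c\psi.$$

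Also $\langle\nabla F,R_tu\rangle\ge-(ca+r_tsa')$. By smoothness, the expected change of $F$ is at most

$$-\eta_t\big(N^2-\xi c\psi\,(ca+r_tsa')\big)+C\eta_t^2.$$

Now use (7) and $\Lambda(r_t)\le\Lambda(r)$. The term containing $\xi$ vanishes if $u=0$, or if $a=\sigma=0$. ∎

**Lemma 3.** *Let $K=\{z:\Phi_i(z)\le0\text{ for all }i\}$ for finitely many smooth $\Phi_i$, whose first and second derivatives are bounded within distance one of $K$. Let $z_{t+1}=z_t+\eta_td_t$. Suppose there are $C,\kappa>0$ such that, whenever $z_t\in K$, we have $\|d_t\|\le C$ and*

$$\Phi_i(z_t)\ge-\kappa\ \Longrightarrow\ \langle\nabla\Phi_i(z_t),d_t\rangle\le-\kappa.$$

*Then there is $\bar\eta>0$ such that $z_0\in K$ and $\sup_t\eta_t\le\bar\eta$ imply $z_t\in K$ for all $t$.*

*Proof.* If $\Phi_i(z_t)<-\kappa$, then $\Phi_i(z_{t+1})\le-\kappa+O(\bar\eta)$. Otherwise, $\Phi_i(z_{t+1})\le\Phi_i(z_t)-\kappa\eta_t+O(\eta_t^2)$. Both bounds are nonpositive for small $\bar\eta$. ∎

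We also use a standard fact, proved in [2, Lemma 3]. If $x_t\ge0$, $\sum\eta_t=\infty$, $\sum\eta_tx_t<\infty$ and $|x_{t+1}-x_t|=O(\eta_t)$, then $x_t\to0$.

### B. Proof of Theorem 1

**Part (a).** Sum Lemma 2 over $t<T$ and use $|F|\le M$. Each step has length $O(\eta_t)$, so each squared block of the gradient changes by $O(\eta_t)$. The fact just stated gives both limits.

**The instance.** We define it for every $k\in[0,1)$, since it is reused below. Take $b,v,c,\bar u$ from Section IV and put $\varrho=2/(1-k)$, so that $\varrho b=\sqrt k$. Let

$$y=\langle v,z\rangle,\qquad \ell=w+\sqrt k\,\alpha=-(\varrho-1)w-\varrho y.$$

Choose smooth functions $f,\chi,\gamma$ on $\mathbb R$ as follows:

- $f$ has compact support, $|f'|\le1$, and $f(y)=y$ on $[-2,2]$;
- $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$;
- $\gamma(\ell)=\exp(\ell)$ for $\ell\le3\varrho$, and $\gamma(\ell)=0$ for large $\ell$.

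The losses $F=f(y)$ and $G=\chi(y)\gamma(\ell)$ satisfy Assumptions 1–2. Define

$$\Omega=\{w\ge-1,\ |y|\le2\},\qquad \Omega_-=\Omega\cap\{y\le-1\},\qquad \Omega_+=\Omega\cap\{y\ge1\}.$$

On $\Omega$ we have $\nabla F=v$ and $\ell<3\varrho$. On $\Omega_+$ we have $\nabla G=0$, so $q=0$. On $\Omega_-$, if $\eta_tM\le1$, the inner step lowers $\ell$ to some $\ell'<\ell$ and raises $y$ by at most one. Hence $q=(\exp\ell-\exp\ell')(1,\sqrt k)$, and

$$u=\bar u\quad\text{on }\Omega_-.\tag{8}$$

**Part (b).** Take $k=\sqrt{1-\xi}$, so that $r^*b^2=k$. We show that $\Omega$ is invariant. Since $\eta_t\le r_t\eta_t\le\bar\eta$, each step changes $y$ by at most one when $\bar\eta$ is small.

On $\Omega_+$, the change in $y$ is $-\eta_t\langle v,R_tv\rangle<0$. On $\Omega_-$, by (3), (4) and (8), it is

$$\eta_t(r_tb^2-k)-\eta_t\xi e\,\langle v,R_t\bar u\rangle\ge0,$$

because $r_t\ge r^*$ and $\langle v,R_t\bar u\rangle<0$. Thus $|y|\le2$ is preserved. Everywhere in $\Omega$, for small $\bar\eta$,

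$$w_{t+1}-w_t=\eta_t\big(1-\xi([u_w]_++e)u_w\big)\ge\eta_t(1-\xi-\delta LM\bar\eta)\ge0.$$

So $\Omega$ is invariant. It has nonempty interior, and $\nabla_wF=-1$ on it. ∎

### C. Proof of Theorem 2

We construct a trapping region that tolerates small errors, and then show that both instances follow its dynamics.

**Step 1: a repelling linear system.** Take $k=\sqrt{1-\xi}$ in Section IV. Write $x=(w,\alpha_1)$, $\ell=w+\sqrt k\,\alpha_1$ and $R_0=\operatorname{diag}(1,r)$. With $\mathbf e_1=(1,0)^\top$, let

$$A=R_0\big(I-\xi c\,\bar u\,\mathbf e_1^\top\big).$$

Then $\det A=rk>0$, and (4) gives $v^\top Av=k-rb^2<0$. Choose $H\succ0$ so close to $vv^\top$ that $\operatorname{tr}(AH)<0$. Since $\det(AH)>0$, both eigenvalues of $AH$ have negative real part. By Lyapunov's theorem, some $P\succ0$ satisfies $PAH+(AH)^\top P=-2I$. Put

$$V=\tfrac12x^\top Px,\qquad W=\tfrac12x^\top R_0^{-1}x,\qquad m=\mathbf e_1^\top Hx.$$

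Choose $B>\max_{V\le2}|\ell|$. Then choose $W_0>\max_{V\le2}W$ so large that $x^\top Hx\ge B|m|+1$ whenever $W\ge W_0$.

**Step 2: the losses.** Let $\tau$ be a smooth odd function equal to $1$ on $[1,\infty)$. For small $\varepsilon>0$, define

$$p=\frac{\alpha_2-\varepsilon m}{\varepsilon^2},\qquad F_0=\tfrac12x^\top Hx+\tfrac12\varepsilon^2p^2,\qquad \varphi(\alpha)=-\sqrt k\,\alpha_1+B\,\tau(\alpha_2/\varepsilon^2).$$

The function $F_0$ is a positive definite quadratic form. Its second term makes $\alpha_2$ track the main gradient, so that $\varphi$ can react to the sign of that gradient. Put

$$\tilde u=\operatorname{sign}(w-\varphi)\frac{(1,-\nabla\varphi)}{\|(1,-\nabla\varphi)\|},\qquad n=[-\tilde u_w\nabla_wF_0]_+\,\tilde u,$$

with $\operatorname{sign}(0)=0$, and let

$$K=\{V\ge1,\ W\le2W_0,\ |p|\le1\}.$$

This set is compact and has nonempty interior. Consider any sequence with $z_0\in K$ and

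$$z_{t+1}=z_t+\eta_td_t,\qquad d_t=-R\big(\nabla F_0(z_t)+\xi n(z_t)+E_t\big),\tag{9}$$

where $\|E_t\|\le\varepsilon$ whenever $z_t\in K$.

**Step 3: $K$ is invariant.** In this step, implied constants do not depend on $\varepsilon$. On $K$,

$$\nabla_xF_0=Hx+O(\varepsilon),\qquad \partial_{\alpha_2}F_0=p,\qquad \alpha_2/\varepsilon=\nabla_wF_0+O(\varepsilon).$$

If $|\alpha_2|\le\varepsilon^2$ or $\alpha_2\nabla_wF_0\le0$, the last relation gives $\nabla_wF_0=O(\varepsilon)$. Then $n$ and $m$ are both $O(\varepsilon)$. Otherwise,

$$\tilde u=\operatorname{sign}\big(\ell-B\operatorname{sign}\nabla_wF_0\big)\,(\bar u,0).$$

The outer sign equals $-\operatorname{sign}\nabla_wF_0$ if $|\ell|<B$, and it equals $\operatorname{sign}\ell$ if $|\ell|>B$. Since $\langle x,\bar u\rangle=c\ell$ and $\|n\|\le|\nabla_wF_0|$, in all cases

$$n_{\alpha_2}=O(\varepsilon),\qquad \langle x,n_x\rangle\ge-B|m|-O(\varepsilon),\qquad n_x=-cm\bar u+O(\varepsilon)\ \text{ if }V\le2.$$

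In particular, the $x$-block of $d_t$ is $-AHx+O(\varepsilon)$ when $V\le2$. Therefore, on $K$,

$$
\begin{aligned}
\langle\nabla V,d_t\rangle&=\|x\|^2+O(\varepsilon)&&\text{if }V\le2,\\
\langle\nabla W,d_t\rangle&\le-x^\top Hx+B|m|+O(\varepsilon)\le-1+O(\varepsilon)&&\text{if }W\ge W_0,\\
\langle\nabla p,d_t\rangle&=\varepsilon^{-2}\big(-rp+O(\varepsilon)\big).
\end{aligned}
$$

For small $\varepsilon$, Lemma 3 applies to $1-V$, $W-2W_0$ and $\pm p-1$. Hence $K$ is invariant for sufficiently small steps.

**Step 4: non-convergence.** On $K$, we also have

$$\langle\nabla W,d_t\rangle\le-x^\top Hx+\|x\|\,|\nabla_wF_0|+O(\varepsilon).$$

Here $\|x\|$ is bounded above and below by positive constants independent of $\varepsilon$. Taking $\varepsilon$ and then $\bar\eta$ small gives

$$W(z_{t+1})\le W(z_t)-C_1\eta_t\big(c_1-|\nabla_wF_0(z_t)|\big),$$

with $c_1,C_1>0$ independent of $\varepsilon$. Since $W$ is bounded on $K$ and $\sum\eta_t=\infty$, summing proves (5) for $F_0$ with constant $c_1$.

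We may assume $\varepsilon<(1-\xi)c_1/2$. Suppose $z_t\to z_\infty$. Then $|\nabla_wF_0(z_\infty)|\ge c_1$. The $w$-component of $\nabla F_0+\xi n$ is $\nabla_wF_0$ times a factor in $[1-\xi,1]$. So $w_t$ eventually moves in one direction by at least a constant times $\eta_t$ per step. This contradicts boundedness.

**Step 5: instance (a).** Take $F=F_0$ and $G=\frac\mu2(w-\varphi)^2$, with $\bar\eta\mu\le1$. After $j\ge1$ inner steps,

$$q=\big(1-(1-\eta_t\mu)^j\big)\nabla G,$$

and an exact inner solution gives $q=\nabla G$. In each case $u=\tilde u$. By (3), the update has the form (9) with $\|E_t\|\le\delta\|\nabla G\|$. This is at most $\varepsilon$ on $K$ when $\mu$ is small.

**Step 6: instance (b).** Fix $\varepsilon$, and write $F_0=\sum_{j=1}^3\langle l_j,z\rangle^2$. Let $S$ be the logistic function. On an input $X\in\mathbb R^4$, the main and meta models give class 1 the probabilities

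$$S(X_1w)\qquad\text{and}\qquad S\big(X_2\alpha_1+X_3\alpha_2+X_4\tau(\alpha_2/\varepsilon^2)\big).$$

For small $\nu>0$, the clean inputs are

$$\pm\nu\Big(\frac{l_{j1}}\rho,\ \frac{l_{j2}}{1-\rho},\ \frac{l_{j3}}{1-\rho},\ 0\Big),\qquad j=1,2,3,$$

and the two inputs of each pair carry the same label. The noisy input is $\nu(1,-\sqrt k,0,B)$.

The mixture probabilities of pair $j$ are $\frac12\pm\Delta_j$, where $\Delta_j=\frac\nu4\langle l_j,z\rangle+O(\nu^3)$ in $C^1(K)$. Hence

$$F=-\frac16\sum_{j=1}^3\log\big(\tfrac14-\Delta_j^2\big),\qquad \nabla F=\frac{\nu^2}{24}\big(\nabla F_0+O(\nu^2)\big).\tag{10}$$

The lower loss is $G=\log(1+\exp(\nu w))-\nu wS(\nu\varphi)$. Its inner step moves $w$ to $w'$, where

$$w-w'=\eta_t\nu\big(S(\nu w)-S(\nu\varphi)\big).$$

This difference is $O(\nu^2)$ and has the sign of $w-\varphi$. By the mean value theorem,

$$q=\tfrac14\nu^2(w-w')\big((1,-\nabla\varphi)+O(\nu^2)\big).$$

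Thus $\|q\|=O(\nu^4)$ and $u=\tilde u+O(\nu^2)$ uniformly on $K$. When $w=\varphi$, both $u$ and $\tilde u$ are zero.

By (3) and (10), the update has the form (9) with step $\eta_t\nu^2/24$ and $E_t=O(\nu^2)$. For small $\nu$, Steps 3–4 apply, and (10) transfers (5) from $F_0$ to $F$. ∎

### D. Proof of Theorem 3

**Part (a).** In the notation of Lemma 2, for $a>a_*$,

$$a^2-\theta a\psi=\frac{2(1-\theta)\,a\,(a^2-a_*^2)}{(2-\theta)a+\theta\sqrt{a^2+\sigma^2}}\ge\frac{1-\theta}2\,(a^2-a_*^2).$$

The inequality uses $\theta\sqrt{a^2+\sigma^2}\le(2-\theta)a$, which is equivalent to $a\ge a_*$. Since $N^2\ge a^2$, the same lower bound holds for $(1-\theta\psi/a)N^2$.

Fix $t_0$ and $\varepsilon>0$. Let $T_0$ be the first $t\ge t_0$ with $\|\nabla_wF(z_t)\|^2\le a_*^2+\varepsilon$. Summing Lemma 2 up to this stopping time gives

$$\frac{(1-\theta)\varepsilon}2\sum_{t\ge t_0}\eta_t\Pr(T_0>t)\le2M+C\sum_t\eta_t^2<\infty.$$

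Since $\sum\eta_t=\infty$, the time $T_0$ is finite almost surely. Apply this to every $t_0$ and every rational $\varepsilon>0$.

**Part (b).** We first note a rescaling. Replace every loss $F_t(z)$, $G_t(z)$ by $sF_t(z/s)$, $sG_t(z/s)$. This preserves gradient magnitudes and variances, and $z_t/s$ follows the original dynamics with steps $\eta_t/s$. We may therefore assume that $\sum\eta_t^2$ is as small as needed.

Choose $k\in[0,1)$ with $2/(1-k)=\max\{\sqrt r,2\}$. Then $1-k^2=1/\Lambda(r)=\xi/\theta$ and $rb^2=k$. In the instance of Appendix B, take

$$F=a_*f(y),\qquad F_t=J_tF,\qquad G_t=G.$$

The $J_t$ are independent and equal $\pm J$ with probabilities $\frac12(1\pm1/J)$, where $J=(2-\theta)/\theta$. Then

$$\mathbb EJ_t=1,\qquad \mathbb E[J_t]_+=1/\theta,\qquad a_*^2\operatorname{Var}J_t=\sigma^2.$$

Since $|f'|\le1$, Assumption 4 holds. By (3) and (8), the update direction on $\Omega_-$ is $\zeta_t+O(\eta_t)$, where

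$$\zeta_t=a_*\big(J_tv+\xi c[J_t]_+\bar u\big).$$

These vectors are independent and bounded. By (4), their mean is $a_*(-k,b)$. The mean step $-\eta_tR\,\mathbb E\zeta_t$ leaves $y$ unchanged and does not decrease $w$.

Start at $(3/2,0)$, where $y=-3/2$. By Kolmogorov's maximal inequality, with probability at least $1-\varepsilon$,

$$\sup_T\Big\|\sum_{t<T}\eta_tR(\zeta_t-\mathbb E\zeta_t)\Big\|=O\Big(\big(\textstyle\sum_t\eta_t^2/\varepsilon\big)^{1/2}\Big).$$

The remaining errors sum to $O(\sum\eta_t^2)$. Make $\sum\eta_t^2$ so small that these two contributions together change each of $y$ and $w$ by less than $1/2$. On this event, induction keeps $z_t$ in $\Omega_-$, where $|\nabla_wF|=a_*$. ∎

### E. Proof of Theorem 4

**Part (a).** For a unit vector $u$,

$$\|R^{-1/2}u\|^2\|R^{1/2}u\|^2=1+\|u_w\|^2\|u_\alpha\|^2\frac{(r-1)^2}r\le\frac{(1+r)^2}{4r}.$$

Applying (6) with $p=R^{-1/2}u$ and $p'=R^{1/2}u$ gives

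$$\langle g,u\rangle\langle g,Ru\rangle\le\frac{(1+\sqrt r)^2}{4\sqrt r}\langle g,Rg\rangle.\tag{11}$$

Put $\theta'=\xi(1+\sqrt r)^2/(4\sqrt r)$. By smoothness, (3) and (11),

$$F(z_{t+1})\le F(z_t)-(1-\theta')\eta_t\langle g,Rg\rangle+C\eta_t^2.$$

If $\theta'<1$, convergence follows as in Theorem 1(a).

Now let $\theta'\ge1$ and $u=(1,1)/\sqrt2$. Equality in (11) is attained at some $g\ne0$. So the quadratic form $v\mapsto\langle v,R(v-\xi\langle v,u\rangle u)\rangle$ is nonpositive at some nonzero vector. It is positive on both coordinate axes, and hence vanishes at some $v$ with $|v_w|=1$. Necessarily $\langle v,u\rangle\ne0$, and we choose the sign of $v$ so that $\langle v,u\rangle<0$. For $\lambda=v-\xi\langle v,u\rangle u\ne0$,

$$\langle v,R\lambda\rangle=0,\qquad 0<\langle\lambda,R\lambda\rangle=-\xi\langle v,u\rangle\langle u,R\lambda\rangle.$$

Thus $\langle u,R\lambda\rangle>0$.

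Take $F=f(\langle v,z\rangle)$, $G=\gamma(\langle u,z\rangle)$ and $z_0=0$, with $f,\gamma$ as in Appendix B. While $|\langle v,z\rangle|\le2$ and $\langle u,z\rangle\le0$, the vector $q$ is a positive multiple of $u$, and the update direction is $\lambda+\xi eu$. Each step then lowers $\langle u,z\rangle$ and changes $\langle v,z\rangle$ by $O(\eta_t^2)$. After the rescaling of Appendix D, both conditions hold forever. Hence $|\nabla_wF(z_t)|=1$ for all $t$.

**Part (b).** Let $h$ be smooth and compactly supported, with $h(y)=y^2/2$ near zero. Define

$$y=w-\frac{\sin\alpha}{1-r},\qquad U=y+2+\sin\alpha-\varepsilon h(y)\cos\alpha,\qquad G=\frac\mu2U^2.$$

Since $U$ is bounded where $h''\ne0$, we can fix $\varepsilon>0$ so small that

$$\partial_w^2G=\mu\big((1-\varepsilon h'\cos\alpha)^2-\varepsilon Uh''\cos\alpha\big)\ge\mu/2.$$

For each $\alpha$, the function $U$ has a zero in $w$. Hence $Q=G$.

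Work on a narrow strip around $y=0$ on which $U\ge1/2$ and $\partial_wU\ge1/2$. There, set

$$F=2y\cos\alpha+\tfrac12\sin2\alpha-BU,$$

with $B$ so large that $\langle\nabla F,\nabla U\rangle<0$. Extend $F$ by a smooth cutoff in $y$.

Taking partial derivatives in the coordinates $(y,\alpha)$, put

$$s=\partial_\alpha U/\partial_yU=\cos\alpha+\varepsilon y\cos^2\alpha+O(y^2).$$

In the original coordinates $(w,\alpha)$, the level curves of $U$ have tangent

$$\mathbf t=\Big(\frac{\cos\alpha}{1-r}-s,\ 1\Big),$$

and

$$\langle\nabla F,\mathbf t\rangle=-2y\sin\alpha+\cos2\alpha-2s\cos\alpha=-1+O(y).\tag{12}$$

Because $\langle\nabla F,\nabla Q\rangle<0$, the undamped barrier removes the component of $\nabla F$ along $\nabla Q$, up to the error $e=O(\mu)$ in (3). The approximation in $q$ changes $u$ by $O(\varepsilon_0)$. Therefore

$$\frac{z_{t+1}-z_t}{\eta_t}=\omega R\mathbf t+O(\mu+\varepsilon_0),\qquad \omega=-\frac{\langle\nabla F,\mathbf t\rangle}{\|\mathbf t\|^2}.$$

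By (12), $\omega$ lies between two positive constants on a sufficiently narrow strip.

Along $R\mathbf t$, the coordinate $\alpha$ changes at rate $r$, and $y$ changes at rate

$$\frac{\cos\alpha}{1-r}-s-\frac{r\cos\alpha}{1-r}=\cos\alpha-s=-\varepsilon y\cos^2\alpha+O(y^2).$$

For $Y=y\exp\big(\varepsilon\sin(2\alpha)/(4r)\big)$, this gives

$$\langle\nabla Y,R\mathbf t\rangle=\varepsilon Y\big(\tfrac12\cos2\alpha-\cos^2\alpha\big)+O(Y^2)=-\tfrac\varepsilon2Y+O(Y^2).$$

Choose $Y_0>0$ small, and then $\mu$ and $\varepsilon_0$ small. Lemma 3, applied to $\pm Y-Y_0$, shows that the strip $|Y|\le Y_0$ is invariant for small steps.

On this strip, $w$ is bounded and $Q\ge\mu/8$. Since $\mathbf t\perp\nabla Q$, every $\lambda\in\mathbb R$ satisfies

$$\|\nabla F+\lambda\nabla Q\|\ge|\langle\nabla F,\mathbf t\rangle|/\|\mathbf t\|,$$

which is bounded away from zero by (12). ∎
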